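# Optimal-order distortion by elimination: An elementary view

Claude

*Autonomous unpublished manuscript*

*Keywords:* Computational social choice

## Abstract

A randomized social choice function sees the agents' rankings of $m$ alternatives, but is judged by the utilities behind those rankings. Assuming that each agent's utilities are non-negative and sum to one, Boutilier et al. constructed a function with distortion $\mathcal{O}(\sqrt m\log^* m)$. Ebadian et al. later reached the optimal order $\mathcal{O}(\sqrt m)$ using stable lotteries, whose existence is proved through the minimax theorem. Under the same assumption, we give a short and self-contained proof of a $2\sqrt m$ bound. Our function repeatedly eliminates the alternative with the lowest score, and then draws the winner from a fixed distribution over positions in the elimination order. The proof uses no minimax theorem, duality, or sampling argument. Its key step is that the lowest score is at most the average score.

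## 1. Introduction

A ranking reveals which of two alternatives an agent prefers, but not by how much. A social choice function that receives only rankings will therefore sometimes miss the alternative with the highest social welfare. The worst-case factor by which it falls short is its *distortion*, a measure due to Procaccia and Rosenschein [10].

The central theorem of Boutilier, Caragiannis, Haber, Lu, Procaccia, and Sheffet [3, Theorem 3.3] concerns agents who each divide one unit of utility among $m$ alternatives. It states that some randomized social choice function has distortion $\mathcal{O}(\sqrt m\log^* m)$ on every preference profile. They also show that, with at least $\sqrt m$ agents, there is a profile on which every randomized function has distortion $\Omega(\sqrt m)$ [3, Theorem 3.2]. Ebadian, Kahng, Peters, and Shah [7] closed the gap by removing the factor $\log^* m$.

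In this paper we show that the upper bound, in its stronger form, follows from a few elementary inequalities.

### 1.1. Our results

In Section 3 we define an explicit randomized social choice function and prove that, for unit-sum utilities, its distortion is at most $2\sqrt m$ on every profile, whatever the number of agents. This implies the theorem of Boutilier et al., and by their lower bound it is optimal up to a constant factor. The proof invokes no result from the literature.

The function orders the alternatives by successive elimination, using harmonic scores shifted down by an amount that depends on the round. The probability of an alternative depends only on the round in which it is eliminated. A version with rational parameters runs in polynomial time and has distortion at most $2\sqrt m+1$.

### 1.2. Perspective and related work

Several of our ingredients come from Boutilier et al. [3]. Their simple $\mathcal{O}(\sqrt{m\log m})$ bound introduces harmonic scores, observes that an agent's $r$th choice has utility at most $1/r$, and mixes in the uniform distribution. Their $\mathcal{O}(\sqrt m\log^* m)$ bound also uses nested sets of alternatives, and ranks relative to these sets. There, membership in a set is decided by a linear program that searches for a witnessing utility profile, the sizes of the sets obey a logarithmic recurrence, and all sets receive equal probability. We keep the nested sets, but need neither witnesses nor a recurrence.

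The simplest earlier proof that we know is that of Ebadian et al. [7]. It rests on a theorem of Cheng, Jiang, Munagala, and Wang [5]: for every committee size $k$ there is a *stable lottery*, that is, a distribution over committees under which each alternative is preferred to the whole committee by at most a $1/k$ fraction of the agents in expectation. The streamlined proof of that theorem (see Jiang et al. [9] and Charikar et al. [4]) sets up a zero-sum game between committees and alternatives, applies the minimax theorem, and answers each mixed strategy with a randomly sampled committee. Given a stable lottery, Ebadian et al. bound the welfare of each alternative by the expected welfare of the committee plus an additive error, and absorb the error using the uniform distribution.

Our proof ends in the same way as theirs. The simplification lies in what comes before: the game, the minimax theorem, and the sampling argument are replaced by one averaging step. As a result, the probabilities are given by a formula and no equilibrium has to be found. Their argument does cover other normalizations, such as unit-range utilities, for which we make no claim.

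Repeatedly removing the lowest-scoring alternative is a classical idea, which Baldwin [1] applied to Borda scores. Our scores are related to the linear program of Ebadian, Filos-Ratsikas, Latifian, and Shah [6] for the best distribution on a given profile. That program has terms $(1-s)/r$, where $s$ is the unnormalized weight on an agent's top $r$ alternatives, and our score is the positive part of such a term when the weights are equal. Finally, Gkatzelis, Latifian, and Shah [8] truncate harmonic scores in a different way, in order to control metric distortion as well; their utilitarian bound retains a logarithmic factor.

## 2. Preliminaries

There is a set $N$ of $n\ge1$ *agents* and a set $A$ of $m\ge1$ *alternatives*. Agent $i$ reports a strict ranking $\sigma_i$ of $A$, and $\vec\sigma=(\sigma_1,\dots,\sigma_n)$ is the *preference profile*. A *randomized social choice function* $f$ assigns to each profile a random alternative $f(\vec\sigma)$.

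Agent $i$ also has a utility function $u_i:A\to\mathbb{R}_{\ge0}$. The utility profile $\vec u=(u_1,\dots,u_n)$ is *consistent* with $\vec\sigma$ if $u_i(a)\ge u_i(a')$ whenever $i$ ranks $a$ above $a'$. For $S\subseteq A$ we write $u_i(S)=\sum_{a\in S}u_i(a)$. The *social welfare* of $a$ is $\mathrm{sw}(a,\vec u)=\sum_{i\in N}u_i(a)$.

## 3. The worst-case bound

We adopt the same normalization as Boutilier et al. [3].

**Assumption 3.1.** (Unit-sum utilities.) Every agent $i$ has $u_i(A)=1$.

The *distortion* of $f$ on $\vec\sigma$ is

$$\mathrm{dist}(f,\vec\sigma)=\sup_{\vec u}\frac{\max_{a\in A}\mathrm{sw}(a,\vec u)}{\mathbb{E}[\mathrm{sw}(f(\vec\sigma),\vec u)]},$$

where $\vec u$ ranges over the unit-sum utility profiles consistent with $\vec\sigma$.

Fix a real parameter $k>0$, and let $w_j=(1+1/k)^{-j}$. The weights $w_1>w_2>\cdots$ lie in $(0,1)$ and form a geometric series with sum $k$. The function $f_k$ operates in two stages.

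1. *Elimination.* Let $A_m=A$. For $j=m,m-1,\dots,1$, each agent awards
$$\max\{1/r-w_j,\,0\}$$
points to its $r$th favorite among the $j$ alternatives of $A_j$, for $r=1,\dots,j$. Let $b_j\in A_j$ be an alternative with the fewest points in this round, breaking ties arbitrarily, and let $A_{j-1}=A_j\setminus\{b_j\}$.
2. *Selection.* Choose $b_j$ with probability proportional to $w_j+1/k$.

Thus $A_j=\{b_1,\dots,b_j\}$. The reason for the shift is that every member of $A_j$ will receive weight at least $w_j$, so the scores need only account for the utility that this weight leaves uncovered.

**Theorem 3.2.** *Under Assumption 3.1, for every $k>0$ and every preference profile $\vec\sigma$,*
$$\mathrm{dist}(f_k,\vec\sigma)\le k+\frac mk .$$
*In particular, $k=\sqrt m$ gives distortion at most $2\sqrt m$.*

**Proof.** Fix a unit-sum $\vec u$ consistent with $\vec\sigma$, and consider any alternative $b_j$.

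We first bound the score of $b_j$ in the round in which it is eliminated. In that round, each agent awards positive points to exactly its first $\ell$ choices in $A_j$, for some $\ell\ge1$. Using $x\ge1+\ln x$ twice, the total awarded by one agent is

$$\sum_{r=1}^{\ell}\frac1r-\ell w_j\;\le\;(1+\ln\ell)-\bigl(1+\ln(\ell w_j)\bigr)\;=\;j\ln\Bigl(1+\frac1k\Bigr)\;\le\;\frac jk. \tag{1}$$

The $j$ alternatives of $A_j$ therefore share at most $nj/k$ points. Since $b_j$ has the fewest, it has at most $n/k$.

Next, suppose that $b_j$ is agent $i$'s $r$th favorite in $A_j$. Then at least $r$ members of $A_j$ have utility at least $u_i(b_j)$, and so

$$u_i(b_j)\;\le\;\frac{u_i(A_j)}{r}\;\le\;w_j\,u_i(A_j)+\max\Bigl\{\frac1r-w_j,\,0\Bigr\}, \tag{2}$$

where the second inequality uses $0\le u_i(A_j)\le1$. The last term is the number of points that $i$ awards to $b_j$. Summing (2) over the agents gives

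$$\mathrm{sw}(b_j,\vec u)\;\le\;w_j\sum_{t=1}^{j}\mathrm{sw}(b_t,\vec u)+\frac nk\;\le\;\sum_{t=1}^{m}\Bigl(w_t+\frac1k\Bigr)\mathrm{sw}(b_t,\vec u), \tag{3}$$

because $w_j\le w_t$ for $t\le j$, and $\sum_{t=1}^m\mathrm{sw}(b_t,\vec u)=n$ by Assumption 3.1.

By the definition of $f_k$, the right-hand side of (3) equals $W\cdot\mathbb{E}[\mathrm{sw}(f_k(\vec\sigma),\vec u)]$, where $W=\sum_{t=1}^m(w_t+1/k)\le k+m/k$. As $b_j$ was arbitrary, the theorem follows. $\square$

The function is also easy to compute. Each round takes one pass over the profile, so $\mathcal{O}(nm^2)$ arithmetic operations and comparisons suffice. For $k=\lceil\sqrt m\rceil$, all scores and unnormalized selection weights are integer multiples of $1/(m!\,(k+1)^m)$ and are at most $n+1$. The distribution can then be computed exactly in polynomial time, and Theorem 3.2 bounds its distortion by $2\sqrt m+1$.

## 4. Discussion

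The proof shows how the logarithmic loss of harmonic scores can be avoided. Shifting the scores down by $w$ limits each agent to $\ln(1/w)$ points. When $j$ alternatives remain, the averaging step can afford $j/k$ points per agent. The weight $w$ may therefore be exponentially small in $j$, and the weights of all rounds together sum to at most $k$.

The argument also shows that, for unit-sum utilities, optimal-order distortion requires only a limited kind of randomization. The profile determines an ordering of the alternatives, and the lottery over positions is fixed in advance. Strategyproofness cannot be added to these properties: Bhaskar, Dani, and Ghosh [2] prove that it forces worst-case distortion $\Omega(\sqrt{m\log m})$.

Inequality (2) uses the bound on an agent's *total* utility, whereas the corresponding step with stable lotteries needs only a bound on the utility of each alternative. It would be interesting to know whether an equally direct elimination argument gives $\mathcal{O}(\sqrt m)$ distortion for unit-range utilities.

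## References

[1] J.M. Baldwin, The technique of the Nanson preferential majority system of election, *Proc. R. Soc. Victoria* 39 (1926) 42–52.

[2] U. Bhaskar, V. Dani, A. Ghosh, Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections, in: *Proceedings of AAAI*, 2018.

[3] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A.D. Procaccia, O. Sheffet, Optimal social choice functions: A utilitarian view, *Artif. Intell.* 227 (2015) 190–213.

[4] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, K. Wang, Six candidates suffice to win a voter majority, in: *Proceedings of STOC*, 2025; arXiv:2411.03390.

[5] Y. Cheng, Z. Jiang, K. Munagala, K. Wang, Group fairness in committee selection, *ACM Trans. Econ. Comput.* 8 (4) (2020); arXiv:1905.04438.

[6] S. Ebadian, A. Filos-Ratsikas, M. Latifian, N. Shah, Computational aspects of distortion, arXiv:2611.05257, 2026.

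[7] S. Ebadian, A. Kahng, D. Peters, N. Shah, Optimized distortion and proportional fairness in voting, *ACM Trans. Econ. Comput.* 12 (1) (2024); arXiv:2205.15760.

[8] V. Gkatzelis, M. Latifian, N. Shah, Best of both distortion worlds, in: *Proceedings of EC*, 2023; arXiv:2305.19453.

[9] Z. Jiang, K. Munagala, K. Wang, Approximately stable committee selection, in: *Proceedings of STOC*, 2020; arXiv:1910.14008.

[10] A.D. Procaccia, J.S. Rosenschein, The distortion of cardinal preferences in voting, in: *Proceedings of CIA*, LNCS, vol. 4149, Springer, 2006, pp. 317–331.
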